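# Density Estimation for a Touchstone Class from One Bit per Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A touchstone class is a distribution over the queries that a density estimate will have to answer. We ask how accurately such a class can be learned when n sensors each observe one independent sample and send one bit. For the squared loss and every totally bounded class, we determine the minimax error up to a power of the logarithm of the inverse relative accuracy. The answer depends on how well the class can be covered by a few translates of one low-dimensional subspace. The lower bound allows interaction, and the matching protocol uses none. The same formula holds under sequentially interactive pure local differential privacy with parameter at most one. The method also determines the metric entropy of the convex hull of any totally bounded subset of a Hilbert space, up to logarithmic factors in both the entropy and the radius.

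## 1 Introduction

Shawe-Taylor and Dolia [15] proposed judging a density estimate by its average error over a distribution of test functions, which they called a touchstone class. One of their motivating applications was a sensor network, where devices with little bandwidth gather information for queries that are not yet known. Their analysis counts data points and constraints. It leaves open what the choice of class costs in bandwidth.

With unlimited bandwidth, the empirical distribution of n points has mean squared error at most 1/(4n) on every class of [0,1]-valued functions. When each sensor sends a single bit, the achievable error depends strongly on the class. This paper identifies that dependence.

Represent each input by its vector of answers to the queries, and let V be the set of these vectors. Let $h(D,\kappa)$ be the smallest radius within which V is approximated by $2^\kappa$ translates of one D-dimensional subspace. Our main result is that, for totally bounded V, the optimal root mean squared error is

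$$\Gamma(n)=\sup_{t\ge1}\ \frac{h(n/t,\;n/t^2)}{\sqrt t}$$

up to a power of $\log(\operatorname{diam}V/\Gamma(n))$. This logarithm is $O(\log n)$, and no further factor depends on the dimension, the size of the domain or the number of queries.

We give two further applications. The first is to local differential privacy, where n is replaced by $\alpha^2n$ for privacy parameter $\alpha\le1$. The second is to the number of bits needed to store a distribution for a touchstone class, which is the metric entropy of the convex hull of V.

We now compare these results with earlier work.

Sharp bounds under communication or privacy constraints are known for particular families, such as discrete distributions and Gaussian or Bernoulli means [1, 3, 6, 7]. For general sets of queries, the projection mechanism of Nikolov, Talwar and Zhang [11] is near-optimal under central privacy, with a loss polylogarithmic in the size of the domain. Edmonds, Nikolov and Ullman [8] characterise non-interactive local privacy under maximum error.

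The closest work is that of Błasiok, Bun, Nikolov and Steinke [4]. Let $P(\delta)$ be the packing number of V. They show that under local privacy, root mean squared error ε is achievable with about $\alpha^{-2}\epsilon^{-4}\sup_{\delta\gtrsim\epsilon}\delta^4\log P(\delta)$ users and requires $\alpha^{-2}\epsilon^{-2}\sup_{\delta\gtrsim\epsilon}\delta^2\log P(\delta)$ users. These bounds agree for constant ε but can differ by a factor $\epsilon^{-2}$. Their central-model bounds have a similar gap, and they pose tight dependence on the error as an open problem. They work with fixed databases, and their lower bound also covers approximate privacy. We close the local gap, up to logarithmic factors in the error, for independent samples and pure privacy. Section 5 shows that packing numbers alone cannot do so. Our protocol adds a subspace component to their chaining mechanism, and the main new work is the lower bound.

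The entropy of convex hulls has usually been studied in the worst case over sets with given covering numbers [5, 9]. Our bounds hold for each set separately. The geometric lemma of Milman and Szarek [10] is a precursor, relating the entropy of a hull to its local Gaussian width up to logarithms. We borrow the signed-measure device from the proof of Pisier's K-convexity bound [12]. The form of our information inequality is suggested by the information ratio of Russo and Van Roy [13].

## 2 Learning model

Throughout, C denotes an absolute constant whose value may change, and information is measured in nats. The first definition specialises that of [15] to the squared loss.

**Definition 1** *A* touchstone class *on a measurable space $\mathcal X$ is a class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$ together with a distribution $P_{\mathcal F}$ on $\mathcal F$. The error of an estimate $\hat p$ of p is*

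$$\operatorname{err}(\hat p)=\mathbb E_{f\sim P_{\mathcal F}}\big(\mathbb E_p[f]-\mathbb E_{\hat p}[f]\big)^2 .$$

Let $\phi(x)\in L_2(P_{\mathcal F})$ be the function $f\mapsto f(x)$, and put $\mu_p=\mathbb E_p\phi$. Then $\operatorname{err}(\hat p)=\|\mu_p-\mu_{\hat p}\|^2$. We assume that φ is measurable and that $V=\phi(\mathcal X)$ is totally bounded, with diameter $\Delta>0$. Total boundedness is automatic if $\mathcal X$ or $\mathcal F$ is finite. The proofs use only that V is such a subset of a Hilbert space, whose closed unit ball we write as $\mathbb B$.

**Definition 2** *In a* protocol*, n sensors hold independent samples $x_1,\dots,x_n$ from p. Sensor i sends a message $Y_i$, drawn from a channel $Q_i(\cdot\mid x_i)$ that may depend on public randomness R and on $Y_1,\dots,Y_{i-1}$. The estimate is a function of R and the messages. The* risk *is $\sup_p(\mathbb E\operatorname{err}(\hat p))^{1/2}$, with the supremum over all distributions on $\mathcal X$.*

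*The protocol is* one-bit *if every message takes two values. It is* α-private *if always $Q_i(A\mid x)\le e^\alpha Q_i(A\mid x')$, where $0<\alpha\le1$. Its* effective size *is $N=n$ in the first case and $N=\alpha^2n$ in the second. It is* non-interactive *if no channel depends on earlier messages.*

**Definition 3** *For real $D,\kappa\ge0$, let $h(D,\kappa)$ be the infimum of those δ for which*

$$V\subseteq E+T+\delta\mathbb B$$

*for some subspace E with $\dim E\le D$ and some set T with $|T|\le2^\kappa$. Define*

$$\Gamma(N)=\sup_{t\ge1}\frac{h(N/t,\,N/t^2)}{\sqrt t},\qquad \Lambda(B)=\sup_{t\ge1}\frac{h(B,\,B/t)}{\sqrt t}.$$

Thus $h(D,0)$ is an affine Kolmogorov width and $h(0,\kappa)$ is an entropy number. For $N\ge1$, letting t decrease to N shows that

$$\Delta/(2\sqrt N)\le\Gamma(N)\le\Delta. \tag{1}$$

The following two classes, adapted from [15], are evaluated in Section 5.

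**Example 4** *On $\{0,1\}^d$, a query asks whether s uniformly chosen coordinates take a uniformly chosen pattern of values. These are the s-way marginals.*

**Example 5** *On the unit ball of $\mathbb R^d$, a query is the indicator of $\{x:\langle w,x\rangle\le a\}$, with w uniform on the sphere and a uniform on $[-1,1]$.*

## 3 Analysis Framework

We state the two main theorems here and prove their lower bounds. The upper bounds are proved in Section 4.

**Theorem 6** *Consider a touchstone class as above, and either one-bit or α-private protocols of effective size $N\ge1$. Let $L=\lceil\log_2(4\Delta/\Gamma(N))\rceil$. The minimax risk $\mathcal R$ satisfies*

$$\frac{\Gamma(N)}{CL^{3}}\ \le\ \mathcal R\ \le\ CL^{3/2}\,\Gamma(N).$$

*The upper bound is attained by a non-interactive protocol with one-bit messages.*

By (1), $2\le L\le4+\frac12\log_2N$.

**Theorem 7** *Let $H(\epsilon)$ be the base-two logarithm of the least number of ε-balls covering the closed convex hull of V. Let $0<\epsilon\le\Delta$, $B\ge1$ and $\ell=\lceil\log_2(4\Delta/\epsilon)\rceil$.*

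*(i) If $\Lambda(B)<\epsilon$, then $H(C\ell\epsilon)\le C\ell^2B$.*

*(ii) If $H(\epsilon)\le B$, then $\Lambda(C\ell^3B)\le C\ell\epsilon$.*

We use two standard facts about a standard Gaussian vector g in a Euclidean space.

**Theorem 8 (Sudakov's inequality, see [12])** *If a finite set T has pairwise distances at least δ, then $\mathbb E\max_{u\in T}\langle g,u\rangle\ge c_0\delta\sqrt{\log_2|T|}$, where $c_0>0$ is absolute.*

**Lemma 9 (compare [14])** *If the random vector ξ is a function of a random variable W, then*

$$\mathbb E\langle g,\xi\rangle\le\big(2I(g;W)\,\mathbb E\|\xi\|^2\big)^{1/2}.$$

**Proof:** Fix the value of W and let m be the conditional mean of g. The Donsker–Varadhan inequality for the function $\langle m,\cdot\rangle$ shows that $\|m\|^2/2$ is at most the divergence of the conditional law of g from its prior law. Average over W and apply Cauchy–Schwarz. □

Our first lemma limits what an interactive protocol can learn in terms of the information in one uncompressed sample.

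**Lemma 10** *Let θ be a random index with finitely many values. Given θ, let $z,z_1,\dots,z_n$ be independent samples from a distribution $p_\theta$ on a finite set. Let Y be the messages of a protocol of effective size N run on $z_1,\dots,z_n$. Then*

$$I(\theta;Y\mid R)^2\le4N\,I(\theta;z).$$

**Proof:** Condition on R and on the messages before round i. The samples z and $z_i$ remain independent with law $p_\theta$ given θ. Let P be the law of $Y_i$, and read sums over y as integrals if necessary. Put

$$q_y(z)=Q_i(y\mid z)/P(y),\qquad \rho_\theta(y)=\mathbb E[q_y(z)\mid\theta].$$

The posterior of θ given $Y_i=y$ has density $\rho_\theta(y)$ with respect to its current law. Hence $\mathbb E q_y(z)=1$, and

$$s_y:=\ln\mathbb E\rho_\theta(y)^2=\ln\mathbb E[q_y(z)\mid Y_i=y]\ge0 .$$

By Jensen's inequality,

$$I(\theta;Y_i)=\sum_yP(y)\,\mathbb E[\rho_\theta(y)\ln\rho_\theta(y)]\le\sum_yP(y)s_y. \tag{2}$$

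Let $\mathrm{KL}_y$ be the divergence of the law of z given $Y_i=y$ from the law of z, so that $\sum_yP(y)\mathrm{KL}_y=I(z;Y_i)$.

Suppose first that the message is one bit. Pass z through the same channel. The output equals y with probability $P(y)e^{s_y}$ given $Y_i=y$, and with probability $P(y)$ unconditionally. The divergence of Bernoulli(a) from Bernoulli(a′) is at least $a\ln(a/a')-a+a'$. Data processing therefore gives

$$\mathrm{KL}_y\ge P(y)\,(s_ye^{s_y}-e^{s_y}+1)\ge P(y)s_y^2/2 .$$

So $\sum_y(P(y)s_y)^2\le2I(z;Y_i)$. As there are two values of y, (2) yields $I(\theta;Y_i)^2\le4I(z;Y_i)$.

Suppose next that the channel is α-private. The function $q_y$ has mean one, and its maximum is at most $e^\alpha$ times its minimum. Its range thus has length at most $e^\alpha-1$. Pinsker's inequality gives

$$s_y\le\mathbb E[q_y(z)\mid Y_i=y]-\mathbb Eq_y(z)\le(e^\alpha-1)\sqrt{\mathrm{KL}_y/2},$$

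and so $I(\theta;Y_i)^2\le4\alpha^2I(z;Y_i)$.

In either case, average over the past and sum over i. The chain rule and Cauchy–Schwarz give $I(\theta;Y\mid R)^2\le4N\,I(z;Y\mid R)$. Finally $I(z;Y\mid R)\le I(z;\theta)$, since z is independent of (Y, R) given θ. □

The second lemma is the geometric core of the paper. Either a set is close to a few translates of a subspace, or some average of its elements takes much information to describe. The difficulty is that summands can cancel, so a sum may be much easier to describe than its terms.

**Lemma 11** *There is an absolute constant $c\in(0,1]$ with the following property. Let $\delta>0$, let U be a nonempty finite symmetric subset of $4\delta\mathbb B$, and let r, κ, ℓ be positive integers with $r\le4^\ell$. Then at least one of the following holds.*

*(a) $U\subseteq E+T+\delta\mathbb B$ for a subspace E with $\dim E\le1024\,r\kappa$ and a set T with $|T|\le2^\kappa$.*

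*(b) There are random variables ω and $\theta=(u_1,\dots,u_r)$, with each $u_j$ in a set $U_j(\omega)\subseteq U$ of at most $2^\kappa+1$ points, for which the following is true. Put $S=\frac1r\sum_ju_j$. Suppose that Y is generated from (θ, ω) with fresh randomness, and that a function $\hat S$ of (Y, ω) satisfies*

$$\big(\mathbb E\|\hat S-S\|^2\big)^{1/2}\le\frac{c\,\delta}{\ell\sqrt r}.$$

*Then $I(\theta;Y\mid\omega)\ge c\,r\kappa/\ell^2$.*

**Proof:** Work in the span of U, with a standard Gaussian vector g. Put $k=r\kappa$, and define η by $\eta k=c_0\delta\sqrt\kappa/2$.

Let $\mathcal A$ be the convex hull of the matrices $\mathbb E[\Phi(g)g^\top]$, where Φ ranges over measurable maps into U with at most $2^\kappa+1$ values. Constant maps show that $0\in\mathcal A$. Let $A_*$ be the point of the closure of $\mathcal A$ nearest to $\eta I$ in Hilbert–Schmidt norm, and put $G=A_*^\top/\eta$. The optimality condition for this projection reads

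$$\operatorname{tr}\big((I-G)A\big)\le\operatorname{tr}A_*-\|A_*\|_{\rm HS}^2/\eta\qquad(A\in\mathcal A). \tag{3}$$

Taking $A=0$ gives

$$\|A_*\|_{\rm HS}^2\le\eta\operatorname{tr}A_*. \tag{4}$$

*Case 1: $\operatorname{tr}A_*\le\eta k$.* By (4), $\|G\|_{\rm HS}^2\le k$. Let E be spanned by the left singular vectors of G with singular value above 1/32, and let Π be the projection onto $E^\perp$. Then $\dim E\le1024k$ and $\|\Pi G\|\le1/32$. For $u,u'\in U$ it follows that

$$\|\Pi(u-u')\|\le\|(I-G)(u-u')\|+\delta/4 .$$

Suppose that some $2^\kappa+1$ points of U have images under Π more than δ apart. Let Φ(g) be the one that maximises $\langle g,(I-G)u\rangle$. By Theorem 8, the left side of (3) for this map is at least $\frac34c_0\delta\sqrt\kappa>\eta k$, a contradiction. A maximal δ-separated subset of ΠU therefore has at most $2^\kappa$ points, and (a) holds.

*Case 2: $\operatorname{tr}A_*>\eta k$.* Scale $A_*$ down to have trace ηk. By (4), its squared norm is then at most $\eta^2k$. By approximation there is $A\in\mathcal A$ with

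$$\operatorname{tr}A\ge\eta k/2,\qquad\|A\|_{\rm HS}^2\le2\eta^2k=c_0^2\delta^2/(2r).$$

Thus there is a random map Φ, independent of g and with at most $2^\kappa+1$ values, whose mean $\bar\Phi$ satisfies $\mathbb E[\bar\Phi(g)g^\top]=A$. In the Hermite expansion $\bar\Phi=\sum_{i\ge0}\bar\Phi_i$, the linear term is $\bar\Phi_1(g)=Ag$.

We next suppress the other terms. By Bernstein's inequality, every polynomial P of degree at most ℓ satisfies $|P'(0)|\le2\ell\max_{[-1/2,1/2]}|P|$. By Hahn–Banach, the functional $P\mapsto P'(0)$ is represented by a signed measure on $[-\frac12,\frac12]$ of total variation at most 2ℓ. Normalising it gives a random pair $(\sigma,\rho)\in\{\pm1\}\times[-\frac12,\frac12]$ whose moments $m_i=\mathbb E[\sigma\rho^i]$ satisfy

$$m_1\ge\frac1{2\ell},\qquad m_i=0\ \ (i\le\ell,\ i\ne1),\qquad|m_i|\le2^{-i}.$$

For $j=1,\dots,r$, draw independent copies $\Phi^{(j)}$ of Φ, copies $(\sigma_j,\rho_j)$ of the pair, and standard Gaussians $g_j$. Let ω consist of all these variables, which are independent of g, and set

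$$u_j=\sigma_j\,\Phi^{(j)}\Big(\rho_jg+\sqrt{1-\rho_j^2}\,g_j\Big)\in U .$$

Given ω, each $u_j$ has at most $2^\kappa+1$ possible values. Given g, the $u_j$ are independent with common mean $\sum_im_i\bar\Phi_i(g)$, by Mehler's formula. Orthogonality of the Hermite components and $r\le4^\ell$ give

$$\mathbb E\langle g,S\rangle=m_1\operatorname{tr}A\ge\frac{c_0\delta\sqrt\kappa}{8\ell},$$

$$\mathbb E\|S\|^2\le\|A\|_{\rm HS}^2+4^{-\ell-1}\cdot16\delta^2+\frac{16\delta^2}r\le\frac{C\delta^2}r .$$

Now let Y and $\hat S$ be as in (b). Projecting if necessary, we may assume that $\hat S$ lies in the span of U. Write ξ for its root mean squared error and $I_*=I(\theta;Y\mid\omega)$. Since ω is independent of g, and Y is independent of g given (θ, ω),

$$I(g;Y,\omega)\le I_*,\qquad I(g;\theta,Y,\omega)\le r\ln(2^\kappa+1)\le2k .$$

Apply Lemma 9 to $\hat S$ and to $S-\hat S$, and add the results:

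$$\frac{c_0\delta\sqrt\kappa}{8\ell}\le\Big(\frac{C\delta}{\sqrt r}+\xi\Big)\sqrt{2I_*}+2\xi\sqrt k .$$

If $\xi\le c\delta/(\ell\sqrt r)$ with $c\le c_0/32$, the last term is at most half of the left side. Then $I_*\ge k/(C\ell^2)$, which proves (b) for a small enough c. □

We can now combine the two lemmas across scales.

**Proposition 12** *If a protocol of effective size $N\ge1$ has risk at most $\epsilon\le\Delta$, then $\Gamma(N)\le C\ell^3\epsilon$, where $\ell=\lceil\log_2(4\Delta/\epsilon)\rceil$.*

**Proof:** *A two-point bound.* Fix $x,x'$ and a uniform sign σ. Let $p_\sigma$ put mass $(1+\gamma\sigma)/2$ on x and the rest on x′, where $\gamma=1/(8\sqrt N)$. Then $I(\sigma;z)\le\gamma^2$, so Lemma 10 gives $I(\sigma;Y\mid R)\le1/4$. By Pinsker's inequality the posterior variance of σ has mean at least 1/2. Hence $\epsilon^2\ge\gamma^2\|\phi(x)-\phi(x')\|^2/8$, and

$$\Delta\le23\,\epsilon\sqrt N. \tag{5}$$

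*Setting up the induction.* Replace $\mathcal X$ by a finite subset whose image is an ε-net of V, keeping the original Δ. This lowers each value of h by at most ε, which is harmless.

Let c be the constant of Lemma 11. Put $C_1=\max\{23,2/c\}$ and $\delta_l=C_1\ell\,2^l\epsilon$. Let M be the least power of four exceeding $16\ell^4N/c^2$. By downward induction on $l\ge0$ we construct covers

$$V\subseteq E_l+T_l+\delta_l\mathbb B .$$

If $\delta_l\ge\Delta$, take $E_l=\{0\}$ and let $T_l$ be one point of V. Otherwise put $t=4^l$. Then $t\le4^\ell$, and $t\le M$ by (5).

Let Π be the projection onto $E_{l+1}^\perp$, and let

$$U=\{\Pi(\phi(x)-\phi(x')):x,x'\in\mathcal X\}\cap4\delta_l\mathbb B .$$

After applying Π, each piece of the previous cover has diameter at most $4\delta_l$. Choosing one point of V from each piece that meets V gives a set T′ with

$$|T'|\le|T_{l+1}|,\qquad V\subseteq E_{l+1}+T'+U. \tag{6}$$

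Put $k=M/t$ and choose

$$(r,\kappa,\gamma)=\begin{cases}(t,\ k/t,\ 1)&\text{if }k\ge t,\\(k,\ 1,\ \sqrt{k/t})&\text{if }k<t.\end{cases}$$

In both cases r and κ are positive integers, with $r\le t$, $r\kappa=k$, $r/\gamma^2=t$ and $\gamma^2\kappa=k/t$. Apply Lemma 11 to U with $\delta=\delta_l$.

*Alternative (b) is impossible.* Suppose that it holds. Given (θ, ω), generate $z\in U$ as follows. Pick J uniformly from $\{1,\dots,r\}$. With probability γ let $z=u_J$, and otherwise let z be uniform on $U_J(\omega)$. The mean of z is $\gamma S$ plus a function of ω.

Comparing with the uniform law on $U_J(\omega)$, and using $\mathrm{KL}\le\ln(1+\chi^2)$, we obtain

$$I(\theta;z\mid\omega)\le I(\theta;z\mid J,\omega)\le\ln(1+\gamma^22^\kappa)\le2\gamma^2\kappa=2k/t. \tag{7}$$

The last inequality holds because either $\gamma=1$ or $\kappa=1$.

For each $u\in U$ fix a representation $u=\Pi(\phi(x_u)-\phi(x'_u))$. Let p and p′ be the laws of $x_z$ and $x'_z$ given (θ, ω), so that the mean of z is $\Pi(\mu_p-\mu_{p'})$. Run the protocol once on p and once on p′. This is a protocol of effective size 2N on independent copies of z. Let Y be its messages and public randomness.

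From Y and ω we can estimate S with root mean squared error at most

$$2\epsilon/\gamma=2\epsilon\sqrt{t/r}\le c\,\delta_l/(\ell\sqrt r).$$

Alternative (b), Lemma 10 applied conditionally on ω, and (7) now give

$$ck/\ell^2\le I(\theta;Y\mid\omega)\le\sqrt{16Nk/t}.$$

This says that $M=kt\le16\ell^4N/c^2$, contrary to the choice of M.

*Completing the induction.* So (a) holds, with a subspace E and a set T. If $k\ge t$, put $E_l=E_{l+1}+E$ and $T_l=T'+T$. If $k<t$, then $|T|\le2$, and we put $E_l=E_{l+1}+E+\operatorname{span}T$ and $T_l=T'$. By (6) this is a cover of radius $\delta_l$. Summing geometric series gives, for an absolute constant $C_2\ge2$,

$$\dim E_l\le C_2M/4^l,\qquad\log_2|T_l|\le C_2M/16^l .$$

Given a real $t\ge1$, let $4^l$ be the least power of four that is at least $C_2Mt/N$. Then $\dim E_l\le N/t$ and $\log_2|T_l|\le N/t^2$. Since $M\le C\ell^4N$, we conclude that $h(N/t,N/t^2)\le\delta_l\le C\ell^3\epsilon\sqrt t$. □

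**Proof of the lower bound in Theorem 6:** Let a protocol have risk $\epsilon<\Gamma(N)$, and put $y=\Gamma(N)/\epsilon$. Proposition 12 gives $y\le C(L+1+\log_2y)^3$, and hence $y\le CL^3$. □

**Proof of Theorem 7(ii):** Pass to a finite net and repeat the induction with the same $\delta_l$. This time let M be the least power of four exceeding $2\ell^2B/c$. At a level $t=4^l$ with $\delta_l<\Delta$, take $r=\min\{t,M\}$, $\kappa=M/r$ and $\gamma=1$.

If (b) held, let Y name the centres of the ε-cover that are nearest to $\mu_p$ and $\mu_{p'}$. It determines S to within $2\epsilon\le c\delta_l/(\ell\sqrt r)$, yet it carries at most $2B<cr\kappa/\ell^2$ nats. So (a) holds. When $t>M$ we absorb T into the subspace as before.

At most ℓ levels are nontrivial, so $\dim E_l\le C\ell M$ and $\log_2|T_l|\le2M/4^l$. For real $t\ge1$, choose l with $t\le4^l<4t$. This gives $h(C\ell M,2M/t)\le C\ell\epsilon\sqrt t$, and $M\le C\ell^2B$ completes the proof. □

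Three features of the argument deserve comment.

- Interaction enters only through Lemma 10, which holds for every prior. We never need to describe the posterior that a protocol produces.
- The expansion in Lemma 11 is cut off at degree ℓ, which depends on the number of summands rather than on the dimension. This is why the logarithms involve only the accuracy.
- For messages with $2^b$ values, the proof of Lemma 10 goes through with $N=2^{b-1}n$. Proposition 12 therefore applies to them with this value of N.

## 4 One-Bit Density Estimation

The protocol splits φ into components of two kinds: some have low-dimensional range, and the others take few values. Each component is estimated by a separate group of sensors.

**Lemma 13** *Suppose that $2^L\epsilon\ge\Delta$, and that $V\subseteq E_l+T_l+2^l\epsilon\mathbb B$ for $0\le l<L$, with each $E_l$ finite-dimensional and each $T_l$ finite. Fix $x_0$, and put $E_L=\{0\}$ and $T_L=\{\phi(x_0)\}$. Then there are measurable maps $\psi_l,\psi'_l$, of norm at most $3\cdot2^l\epsilon$, such that*

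$$\Big\|\phi(x)-\phi(x_0)-\sum_{l<L}\big(\psi_l(x)+\psi'_l(x)\big)\Big\|\le\epsilon\quad\text{for all }x.$$

*The map $\psi_l$ takes values in $E_l+E_{l+1}$, and $\psi'_l$ takes at most $|T_l||T_{l+1}|$ values.*

**Proof:** Let $a_l(x)$ be a point of $E_l+T_l$ nearest to φ(x), with ties broken by a fixed order on $T_l$. Then $\|a_l-a_{l+1}\|\le3\cdot2^l\epsilon$. Let $\psi_l$ and $\psi'_l$ be the projections of $a_l-a_{l+1}$ onto $E_l+E_{l+1}$ and onto its orthogonal complement. The second lies in the projection of $T_l-T_{l+1}$. The sum telescopes to $a_0-\phi(x_0)$. □

The next lemma combines the hemisphere randomiser of [7] with the projection step of [11]. Put $\beta=1$ in the one-bit model and $\beta=\tanh(\alpha/2)\ge\alpha/3$ in the private model.

**Lemma 14** *Let ψ be measurable with $\|\psi\|\le a$. A non-interactive protocol in which m sensors send one bit each, α-privately in the private model, estimates $\mathbb E_p\psi$ with mean squared error at most*

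*(i) $Ca^2D/(m\beta^2)$, if ψ takes values in a subspace of dimension D;*

*(ii) $Ca^2\sqrt{\ln|T|/(m\beta^2)}$, if ψ takes values in a finite set T.*

**Proof:** Let $g_i$ be public standard Gaussians in the span of the values of ψ. Sensor i sends $Y_i\in\{\pm1\}$ with conditional mean

$$\beta\,\frac{\|\psi(x_i)\|}a\operatorname{sign}\langle g_i,\psi(x_i)\rangle .$$

In the private model its likelihood ratios are at most $(1+\beta)/(1-\beta)=e^\alpha$. The vector $Z_i=\sqrt{\pi/2}\,(a/\beta)\,Y_ig_i$ has mean $\mu=\mathbb E_p\psi$. In case (i), $\mathbb E\|Z_i\|^2\le\pi a^2D/(2\beta^2)$, so the average $\bar Z$ is the required estimate.

In case (ii), let $\hat\mu$ be the projection of $\bar Z$ onto the convex hull of T, where we may assume $T\subseteq a\mathbb B$. Then

$$\|\hat\mu-\mu\|^2\le\langle\bar Z-\mu,\hat\mu-\mu\rangle\le\max_{u,u'\in T}\langle\bar Z-\mu,u-u'\rangle .$$

Since $|\langle Z_i,v\rangle|=\sqrt{\pi/2}\,(a/\beta)|\langle g_i,v\rangle|$, each variable in the maximum is centred and sub-Gaussian with parameter $Ca^2/(\beta\sqrt m)$. The usual bound on an expected maximum gives (ii). □

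**Proof of the upper bound in Theorem 6:** If $n<2L$, then (1) gives $\Delta\le C\sqrt L\,\Gamma(N)$, and any fixed estimate suffices. Otherwise put $\epsilon=2\Gamma(N)$. By Definition 3, Lemma 13 applies with

$$\dim E_l\le N/4^l,\qquad\log_2|T_l|\le N/16^l .$$

Assign $m=\lfloor n/(2L)\rfloor$ sensors to each of the 2L components, so that $m\beta^2\ge N/(36L)$. By Lemma 14, the mean squared errors for $\psi_l$ and $\psi'_l$ are at most

$$C4^l\epsilon^2\cdot\frac{N}{4^l}\cdot\frac LN=CL\epsilon^2\qquad\text{and}\qquad C4^l\epsilon^2\sqrt{\frac N{16^l}\cdot\frac LN}=C\sqrt L\,\epsilon^2 .$$

Adding the estimates to $\phi(x_0)$ gives a vector $\hat\mu$ with $(\mathbb E\|\hat\mu-\mu_p\|^2)^{1/2}\le CL^{3/2}\epsilon$.

Finally, fix a sequence of finitely supported distributions whose means are dense in the convex hull of V. Return the first one whose distance to $\hat\mu$ is within ε of the infimum. Its mean is within $2\|\hat\mu-\mu_p\|+\epsilon$ of $\mu_p$. □

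**Proof of Theorem 7(i):** Apply Lemma 13 with ℓ levels, where $\dim E_l\le B$ and $\log_2|T_l|\le B/4^l$.

The mean of $\psi_l$ lies in a ball of radius $3\cdot2^l\epsilon$ and dimension at most 2B. By the volume bound, it can be specified to within ε using $C\ell B$ bits.

For $\psi'_l$ we use Maurey's argument. The average of $9\cdot4^l$ independent values of $\psi'_l$ has mean squared distance at most $\epsilon^2$ from its expectation. So some such average is within ε of it, and naming that average takes at most 18B bits.

Summing over the levels specifies $\mu_p$ to within $(2\ell+1)\epsilon$ with $C\ell^2B$ bits. □

## 5 Results for Specific Classes

We now evaluate Γ for Examples 4 and 5. The following test gives lower bounds on h.

**Lemma 15** *Let ν be a distribution on V, or on an orthogonal projection of V, whose covariance has operator norm at most λ. If every ball of radius 2δ has mass less than $2^{-\kappa-1}$, then $h(\delta^2/(2\lambda),\kappa)\ge\delta$.*

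**Proof:** Projection cannot increase h, and we may translate so that ν is centred. Suppose that $E+T+\delta\mathbb B$ covers its support, with $\dim E\le\delta^2/(2\lambda)$ and $|T|\le2^\kappa$. The projection onto E has mean squared norm at most $\delta^2/2$, so it has norm at most δ on half of the mass. That half lies within 2δ of the projection of T onto $E^\perp$, a contradiction. □

**Marginals.** Take $d\ge\max\{40,4s^2\}$ in Example 4. Projecting φ(x) onto its part of degree s gives the vector with coordinates $2^{-s}\binom ds^{-1/2}\chi_S(x)$, where $\chi_S$ ranges over the parities of s variables. For uniform x its covariance is $4^{-s}\binom ds^{-1}I$.

If x and y are at Hamming distance between d/4 and 3d/4, the average of $\chi_S(x)\chi_S(y)$ is at most $1/2+s^2/d\le3/4$. Their images are then at squared distance at least $4^{-s}/2$. By Hoeffding's inequality, a ball of radius $2^{-s}/3$ has mass at most $2e^{-d/8}$. Lemma 15 gives

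$$h\Big(\tfrac1{72}\tbinom ds,\ d/8\Big)\ge2^{-s}/6 .$$

On the other hand, $h(D,\kappa)=0$ if $D\ge(d+1)^s$ or $\kappa\ge d$. With constants depending only on s,

$$\Gamma(N)^2\asymp\min\Big\{1,\ \sqrt{d/N},\ d^s/N\Big\}.$$

For both $s=1$ and $s=2$, the logarithm of the packing number is of order d at every scale below a constant. Yet at $N=d^3$ the minimax squared errors are $d^{-2}$ and $d^{-1}$ respectively, up to logarithms. So the orders of magnitude of the log-packing numbers do not determine the error.

**Halfspaces.** Fix d in Example 5, let $N\ge2$, and allow constants to depend on d. Here $\|\phi(x)-\phi(y)\|^2$ is a constant multiple of $|x-y|$. Nets of the unit ball give

$$h(0,\kappa)^2\lesssim2^{-\kappa/d},\qquad h(D,0)^2\lesssim D^{-1/d}.$$

Use the first bound for $t\le\sqrt{N/(d\log_2N)}$ and the second for larger t. This gives $\Gamma(N)^2\lesssim N^{-(d+1)/(2d)}\sqrt{\log N}$.

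For the converse, take $m=\lceil2\sqrt N\rceil+8$ points with separation of order $m^{-1/d}$. Their distance matrix has $m-1$ negative eigenvalues, and by Ball's theorem [2] each has magnitude at least a constant times the separation. By interlacing, the Gram matrix of the centred vectors $\phi(x_i)$ has at least $m-2$ eigenvalues of order $m^{-1/d}$ or larger. Every affine subspace of dimension at most $\sqrt N/2$ therefore has mean squared distance $\gtrsim m^{-1/d}$ from these vectors. Taking $t=2\sqrt N$ gives $\Gamma(N)^2\gtrsim N^{-(d+1)/(2d)}$.

By Theorem 6, the minimax squared error for halfspaces is $N^{-(d+1)/(2d)}$ up to logarithmic factors, with or without interaction.

## 6 Conclusions

Under the squared loss, two elementary methods account for what one-bit sensors can learn about a totally bounded touchstone class: averaging in a low-dimensional subspace, and projecting onto the hull of a small set. Used together at every scale, they are optimal up to logarithmic factors, even against interactive protocols. The corresponding counting arguments, by volume and by Maurey's sampling, likewise account for the entropy of every convex hull up to logarithmic factors in the entropy and the radius.

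Several questions remain open. We have not optimised the powers of the logarithm. The protocol needs good covers $E_l+T_l$, and we do not show how to find them efficiently. For b-bit messages our upper and lower bounds can differ by a factor exponential in b. Finally, the proofs rely on Hilbert space geometry and do not cover the absolute and ε-insensitive losses also considered in [15].
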